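# The Cost of an Unknown Scale in the Separation Oracle Model: Doubly Logarithmic, but Not Additive

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of finding a point in a convex set $S\subset\Re^n$ from a separation oracle alone. Suppose that $S\cap B(\bar x,R)$ contains a ball of radius $r$, where $\bar x$ is given but $R$ and $r$ are not. Put $m=n\log(2R/r)$ and $\lambda=\log(4+|\log R|)$. Freund and Vera proved an upper bound that is logarithmic in $R$ and $1/r$, and lower bounds that are doubly logarithmic. We give one deterministic algorithm that makes
$$O\big(\min\{\lambda+m\log(2m),\ m+n\lambda\}\big)$$
oracle calls. This improves the dependence on scale exponentially, and has optimal order in every fixed dimension.

We also show that $O(m+\lambda)$ is impossible. For large $n$ and any aspect ratio bound $A\ge n$, a guarantee of $\alpha\lambda+\beta m$ calls (with $\alpha\ge2$, $\beta\ge1$) requires $\beta\log\alpha=\Omega(\log n)$ for deterministic algorithms, and $\beta\log^2\alpha=\Omega(\log n)$ for randomized ones. Thus, for $n\le A\le2^n$, the factor $\log(2m)$ in the first bound has optimal order. For deterministic algorithms, the factor $n$ in the second is optimal up to its exponent.

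## 1 Introduction, Motivation, and Discussion

The subject of this paper is the problem
$$\text{find a point } x\in S, \tag{1}$$
where $S\subset\Re^n$ is convex and is accessible only through a separation oracle. Given $\hat x$, the oracle either confirms that $\hat x\in S$, or returns an affine function $g$ with $g(\hat x)\le0$ and $g>0$ on $S$. We count oracle calls up to the first confirmation. Other computation is not counted.

Following Freund and Vera [4], we describe the geometry of $S$, relative to a reference point $\bar x$, by numbers $R\ge r>0$ such that
$$B(y,r)\subset S\cap B(\bar x,R)\quad\text{for some } y. \tag{2}$$
The algorithm is told neither number. Define
$$m:=n\log(2R/r),\qquad \lambda:=\log(4+|\log R|).$$
The first quantity measures the aspect ratio, and the second measures the scale.

### 1.1 Discussion of Main Results

If $R$ is known, the method of centers of gravity [7] solves (1) in $O(m)$ calls, which is optimal for $R/r\ge n$; see [9, 10]. The faster cutting-plane methods of [12, 6, 10] also take a bounding radius as input.

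For unknown $R$, Freund and Vera lift $S$ to a cone and apply the ellipsoid method [4, Theorem 2.2]. They note that with centers of gravity their bound becomes
$$O\Big(\log n+n\log\frac{1+R}{r}+\log(1+R)\Big). \tag{3}$$
They also prove lower bounds of orders $\log(R/r)$, $\log\log R$ and $\log\log(1/r)$. They ask whether the second logarithm can be removed from these lower bounds, and how the dimension should enter them.

In Section 2 we show that the second logarithm cannot be removed. One algorithm achieves both
$$O\big(\lambda+m\log(2m)\big)\qquad\text{and}\qquad O(m+n\lambda), \tag{4}$$
and its guarantee is never worse in order than (3); see Theorem 2.2. In the first bound, the coefficient of $\lambda$ depends on neither the dimension nor the aspect ratio.

Since a known scale costs $O(m)$ calls and a one-dimensional search for the scale costs $O(\lambda)$, one might expect the complexity to be $\Theta(m+\lambda)$. In Section 3 we show that this is false, even for randomized algorithms. For aspect ratio bounds between $n$ and $2^n$, the largest ratio of the complexity to $m+\lambda$ is $(\log n)^{1-o(1)}$. In that range, a constant coefficient on $\lambda$ forces a coefficient of order $\log n$ on $m$, exactly as in (4). For deterministic algorithms, a constant coefficient on $m$ forces a coefficient $n^{\Omega(1)}$ on $\lambda$. See Theorem 3.1 and Corollary 3.1.

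**Example 1.1** *Consider the sets with $R/r\le n$ and $2^{-2^n}\le R\le1$. The earlier results place their deterministic complexity between $\Omega(n\log n)$ and $O(n2^n)$. Our results place it between $\Omega(n\log^2n/\log\log n)$ and $O(n\log^2n)$.*

Several ingredients have precedents. Bisection on a logarithmic scale underlies the lower bounds of [4], where it is credited to Nemirovsky. Carmon and Hinder [2] use it to tune a step size, at the cost of a doubly logarithmic *factor*. Our first search procedure belongs to the tradition of searching with lies and backtracking [11, 3]. A search problem of the same type is solved in [8, Section 3], for a data structure, by recursively batching halvings and checking provisional endpoints; we claim no novelty for that principle. Our second procedure uses the conic lifting of [4]. Placing independent subproblems in convex position, as in Section 3, is familiar from mixed-integer lower bounds [1].

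Sections 2 and 3 contain the upper and lower bounds, and Section 4 describes the gaps that remain.

**Notation.** Logarithms have base 2, balls are Euclidean, and $B:=B(0,1)$. We translate so that $\bar x=0$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2 Upper Bounds on the Complexity of (1) via a Search for the Scale

We use one classical result.

**Theorem 2.1 (Grünbaum [5])** *A closed halfspace whose boundary passes through the centroid of a convex body contains at least a fraction $1/e$ of its volume.*

Fix $y,R,r$ satisfying (2), and put $Y:=B(y/R,\,r/(2R))$. Then $Y\subset B$ and $\operatorname{vol}Y=2^{-m}\operatorname{vol}B$.

For $0<\delta\le1/2$ and $\epsilon\in\{0,1\}$, consider the scales $s_t:=\delta^{-(2t+\epsilon)}$, $t\in\mathbb Z$. Call $(\delta,\epsilon)$ *admissible* if $\delta\le r/(2R)$ and no $s_t$ lies in $(R,R/\delta]$. That interval contains exactly one integer power of $\delta$, so every $\delta\le r/(2R)$ is admissible with one choice of $\epsilon$. Let
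$$t^*:=\max\{t:s_t\le R\}.$$

A *probe* $(t,c)$, where $c\in\Re^n$, calls the oracle at $s_tc$. Unless this solves (1), we obtain a unit vector $h$ with $h^Tx\ge s_th^Tc$ on $S$. If $h^Tc\ge\delta$, the outcome of the probe is "up." Otherwise the outcome is the *cut* $\{z:h^T(z-c)\ge0\}$, and we call $t$ its index.

Until Section 2.3 we assume that $(\delta,\epsilon)$ is admissible and that no probe solves (1).

**Lemma 2.1** *If the outcome is "up," then $t\le t^*$. Every cut with index $t\le t^*$ contains $Y$.*

**Proof:** In the first case $R\ge h^Ty\ge\delta s_t$, so $s_t\le R$ by admissibility. In the second case, let $z\in Y$. Then $R(z-\delta h)\in S$, and therefore
$$h^Tz-\delta\ge(s_t/R)\,h^Tc\ge\min\{0,h^Tc\}\ge h^Tc-\delta.\qquad∎$$

Thus "up" gives reliable information about $t^*$. A cut does not show that $t>t^*$, but if $t\le t^*$ it makes progress toward $Y$. We give two procedures that exploit this. Each maintains an integer $\ell\le t^*$, which it raises only to indices that have answered "up."

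### 2.1 Search with Checkpoints

A *chain* starts with the body $B$. It is extended by probing at the centroid of its last body and intersecting that body with the resulting cut. Its length is its number of cuts.

We store all chains. Let $v(t)$ be the greatest length of a stored chain whose cuts all have indices at most $t$. To *test* $t$ is to try to extend such a longest chain by a probe with index $t$. Then:

- **(H1)** $v(t)$ is nondecreasing in $t$ and in time, and a test of $t$ does not change $v$ below $t$.
- **(H2)** A test of $t$ either answers "up" or increases $v(t)$ by one.
- **(H3)** $v(t^*)\le2m$ at all times.

The last property holds because Lemma 2.1 and Theorem 2.1 give $(1-1/e)^{v(t^*)}\ge2^{-m}$.

Suppose that $t^*\in[\ell_0,\ell_0+2^L)$ for known integers $\ell_0$ and $L\ge1$. Shift the indices so that $\ell_0=0$. Fix an integer $\rho\ge2$, let $k$ be the number of base-$\rho$ digits of $L$, and put $q:=1+1/k$ and $b_j:=(\rho q^\rho)^j$.

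If the lowest nonzero base-$\rho$ digit of a positive integer $p$ is $i$, in position $j\ge0$, define
$$\pi(p):=p-i\rho^j,\qquad w(p):=\frac{(i+1)q^ib_j}{k+1}.$$
Let $P(d):=\sum_{p=1}^d(w(p)+1)$. The *checkpoints* of $d\le L$ are the positive numbers among $d,\pi(d),\pi(\pi(d)),\dots$. There are at most $k$ of them.

**Lemma 2.2** *We have $P(L)+1\le4^\rho L$. If $p$ is a checkpoint of $d$, then $P(d)-P(\pi(p))\le(k+1)w(p)$.*

**Proof:** We show by induction that $P(\rho^j-1)+1\le b_j$, which is clear for $j=0$. The weight $w$ depends only on the lowest nonzero digit and its position. Hence, for $1\le i<\rho$,
$$P((i+1)\rho^j-1)+1=(i+1)\big(P(\rho^j-1)+1\big)+\sum_{a=1}^iw(a\rho^j)\le(i+1)q^ib_j, \tag{5}$$
where we used $\sum_{a=1}^iq^a=(k+1)(q^i-1)$. Taking $i=\rho-1$ completes the induction. Consequently $P(L)+1\le b_k\le\rho Le^\rho\le4^\rho L$.

For a checkpoint $p$ with digit $i$ in position $j$, the number $\pi(p)$ is a multiple of $\rho^{j+1}$, and $d-\pi(p)<(i+1)\rho^j$. So $P(d)-P(\pi(p))=P(d-\pi(p))$, and (5) applies. ∎

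The search starts with $\ell=d=0$ and proceeds in rounds. Here $d$ counts the binary digits of $t^*$ that have been provisionally determined.

> **One round of the Checkpoint Search**
>
> (a) For $0\le p\le L$, let $u_p$ be the least multiple of $2^{L-p}$ exceeding $\ell$. Put $u_{L+1}:=u_L$. These values stay fixed during the round.
>
> (b) Test $u_{d+1}$ until either it answers "up," or $d<L$ and $v(u_{d+1})\ge v(\ell)+w(d+1)$. In the latter case increase $d$ by one and end the round.
>
> (c) Set $\ell\leftarrow u_{d+1}$. While some checkpoint $p$ of $d$ has $u_p>\ell$ and $v(u_p)<v(\ell)+w(p)$, test $u_p$, and set $\ell\leftarrow u_p$ if it answers "up."
>
> (d) Replace $d$ by its largest checkpoint $p$ with $u_p>\ell$, or by $0$ if there is none.

**Lemma 2.3** *The Checkpoint Search reaches $\ell=t^*$ within $2\cdot4^\rho L+9(k+1)m$ tests.*

**Proof:** A value $u_p$ that still exceeds $\ell$ at the end of a round is unchanged in the next round. By (H1) and the stopping rules, every round therefore starts with
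$$v(u_p)\ge v(\ell)+w(p)\quad\text{for all checkpoints $p$ of $d$}. \tag{6}$$
We count the rounds that start with $\ell<t^*$. Each is finite by (H2) and (H3); when $d=L$, note that $u_{L+1}=\ell+1\le t^*$.

Let $G$ be the increase of $v(\ell)$ during a round. These increases sum to at most $2m$. A round that reaches (c) makes at most $G$ cuts in (b). By (6), it also makes at most $G$ cuts for each checkpoint in (c). There are three kinds of rounds.

1. *The round ends in (b).* It makes at most $w(d+1)+1$ tests, and raises $P(d)$ by that amount.

2. *The round ends with $\ell\ge u_p$ for some checkpoint $p$.* Take the least such $p$. By (6), $G\ge w(p)>0$, so also $G\ge1$. The new $d$ is $\pi(p)$, and $P(d)$ falls by at most $(k+1)G$ by Lemma 2.2. There are at most $k+1$ answers "up," hence at most $2(k+1)G$ tests.

3. *Any other round.* It makes at most $(k+1)G+1$ tests, leaves $d$ unchanged, and ends with $\ell=u_{d+1}<u_d$. (For $d=0$, use $t^*<u_0$.) In the next round $u_{d+1}=u_d$, so two rounds of this kind are never consecutive.

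The increases of $P(d)$ total at most $W:=P(L)+2(k+1)m$. This bounds both the number and the cost of the rounds of the first kind. There are at most $2m$ rounds of the second kind, and hence at most $W+2m+1$ of the third. The number of tests is at most
$$W+4(k+1)m+(W+2m+1)\le2\cdot4^\rho L+9(k+1)m.\qquad∎$$

### 2.2 Search with a Convex Hull

The second procedure treats all remaining scales at once. It rests on the following variant of Theorem 2.1.

**Lemma 2.4** *Let $K\subset\Re^D$, $D\ge2$, be a convex body containing $0$. Let $f\ne0$ be a linear function that vanishes at the centroid of $K$. Then $K':=\operatorname{conv}\big((K\cap\{f\ge0\})\cup\frac14K\big)$ has volume at most $0.96\operatorname{vol}K$.*

**Proof:** Scale $f$ so that its minimum on $K$ is $f(a)=-1$. The cap $K\cap\{f\le-1/D\}$ contains $(1-1/D)(K\cap\{f\le0\})+a/D$. Its volume is therefore at least $\operatorname{vol}K/(4e)$.

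A point of $K'$ has the form $(1-\mu)x+\mu x'/4$, with $\mu\in[0,1]$, $x,x'\in K$ and $f(x)\ge0$. If it lies in the cap, then $\mu\ge4/D$, so it lies in $(1-3\mu/4)K\subset(1-3/D)K$. Such points have volume at most $e^{-3}\operatorname{vol}K$. Finally, $1/(4e)-e^{-3}>0.04$. ∎

Suppose again that $\ell_0\le t^*<u:=\ell_0+2^L$, and start with $\ell=\ell_0$. Let $C_t$ be the intersection of $B$ with all cuts of index at most $t$ made by this search. In $\Re^{n+1}$, define $K_t:=\operatorname{conv}(\{0\}\cup(\{1\}\times C_t))$ and
$$M:=\operatorname{conv}\bigcup_{\ell<t<u}(t-\ell)K_t,\qquad M_t:=\operatorname{conv}\Big(M\cup\bigcup_{\ell<t'<t}4(t'-\ell)K_{t'}\Big).$$
Notice that $M_{\ell+1}=M$ and $M_u=4M$.

> **One step of the Hull Search**
>
> Stop if $M$ has no volume. Otherwise take the largest $t\in(\ell,u)$ with $\operatorname{vol}M_t\le1.02\operatorname{vol}M$. Write the centroid of $M_t$ as $c_0(1,c)$, and make the probe $(t,c)$. If it answers "up," set $\ell\leftarrow t$.

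**Lemma 2.5** *The Hull Search reaches $\ell=t^*$ within $O(m+nL)$ probes.*

**Proof:** The set $M$ only shrinks, and it contains $\operatorname{conv}(\{0\}\cup(\{1\}\times Y))$ while $\ell<t^*$. During that time its volume falls by a factor of at most $2^{m+(n+1)L}$.

After a cut, the new $M$ lies in the set $K'$ of Lemma 2.4, for $K=M_t$ and $f(a,z)=h^T(z-ac)$. Since $0.96\cdot1.02<1/1.02$, each cut divides $\operatorname{vol}M$ by at least $1.02$. There are thus $O(m+nL)$ cuts.

Call an answer "up" *crossing* if $(\ell,t]$ contains the index of a cut. There are no more crossing answers than cuts. It remains to show that any six consecutive probes with non-crossing answers "up" also divide $\operatorname{vol}M$ by $1.02$.

During these probes, the least cut index $\bar t>\ell$ is constant; take $\bar t=u$ if there is none. The sets $K_{t'}$ with $\ell<t'<\bar t$ all equal one set $K$. Put $\gamma:=\bar t-1-\ell$, so that $\gamma K\subset M$. Indices $t'\le\ell+\gamma/4$ add nothing to $M$ in the definition of $M_t$, so the chosen $t$ exceeds $\ell+\gamma/4$. Five probes therefore reduce $\gamma$ by a factor of more than four.

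At the sixth probe, $M_{t+1}$ is consequently contained in the set $M$ from before the first probe. Its volume exceeds $1.02$ times the current $\operatorname{vol}M$, by the choice of $t$. ∎

### 2.3 The Algorithm and its Complexity

We now remove all prior knowledge. The following algorithm halts as soon as any call finds a point of $S$.

> **Algorithm for (1) with Unknown Scale and Aspect Ratio**
>
> For $T=n,2n,4n,\dots$ and $\epsilon=0,1$, set $\delta=2^{-T/n}$, discard all stored cuts, and do the following.
>
> (a) Place $\ell_0$ at the start of the list $-2^T,\dots,-4,-2,-1,1,2,4,\dots,2^T$. Repeatedly test the next member, moving $\ell_0$ to it if it answers "up." Stop after $5T$ tests or at the end of the list. Put $L:=1+\log|\ell_0|$.
>
> (b) Starting from $\ell_0$, run the Hull Search for at most $T$ probes. If $16L\le T$, also run the Checkpoint Search from $\ell_0$ for $3T$ tests, with the largest $\rho$ such that $4^\rho L\le T$. Let $\ell$ be the larger result.
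>
> (c) Run the method of centers of gravity from $B(0,s_{\ell+1})$ for $6T$ calls.

**Theorem 2.2** *For all $R,r$ satisfying (2), this algorithm solves (1) in*
$$O\left(\min\left\{m+n\lambda,\ \ \min_{\rho=2,3,\dots}\Big[4^\rho\lambda+m\Big(1+\frac{\log\lambda}{\log\rho}\Big)\Big]\right\}\right) \tag{7}$$
*oracle calls. In particular, it makes $O(\lambda+m\log(2m))$ calls.*

**Proof:** Each pair $(T,\epsilon)$ costs at most $15T$ calls. So it suffices to prove success once $T$ is a sufficiently large multiple of the minimum in (7). Then $T\ge m$, so $\delta\le r/(2R)$. Consider the admissible $\epsilon$.

We have $|t^*|\le(|\log R|+3)/2<2^T$. In (a), tests at indices at most $t^*$ produce at most $2m$ cuts and at most $2T+1$ answers "up." Thus $\ell_0$ ends as the largest member of the list not exceeding $t^*$. It follows that $\ell_0\le t^*<\ell_0+2^L$. Also $|\ell_0|\le2|t^*|+1$, so $L\le\lambda+1$.

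If the minimum in (7) is $m+n\lambda$, Lemma 2.5 gives $\ell=t^*$. If it is attained at $\rho_0$, the algorithm chooses $\rho\ge\rho_0$. Then $k\le1+\log(\lambda+1)/\log\rho_0$, so $9(k+1)m\le T$, and Lemma 2.3 gives $\ell=t^*$.

In either case $R<s_{\ell+1}\le R/\delta^2$. The ball in (c) contains $B(y,r)$ and has at most $2^{3T}$ times its volume, so (c) succeeds by Theorem 2.1.

For the last assertion, take $\rho=2$ and use $\log\lambda\le\log m+\lambda/m$. ∎

The choice $\rho=\lceil\sqrt\lambda\rceil$ gives $O(m+\lambda4^{\sqrt\lambda})=O(m+|\log R|)$, so (7) is at least as good as (3), up to an additive $O(n)$. For fixed $n$, the bound $O(m+n\lambda)$ matches the lower bounds in [4, Theorems 3.1–3.3].

## 3 Lower Bounds on the Complexity of (1) for Deterministic and Randomized Algorithms

In this section $A\ge\max\{n,4\}$ and $\lambda\ge2$ are given, and $m:=n\log(2A)$. Consider the convex sets that satisfy (2) for some $R,r$ with
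$$R/r\le A,\qquad1\le R\le2^{2^\lambda}.$$
Let $N_{\rm det}$ be the least number of calls within which a deterministic algorithm solves (1) for every such set and every oracle for it. Define $N_{\rm rand}$ in the same way for randomized algorithms with success probability at least $2/3$. An oracle is a fixed function of the query point, and the algorithm may know $A$ and $\lambda$. By scaling, the range $2^{-2^\lambda}\le R\le1$ has the same complexity.

Known arguments give
$$N_{\rm det}\ge N_{\rm rand}=\Omega(m+\lambda). \tag{8}$$
Indeed, even for known $R$, finding a hidden ball requires $\Omega(n\log(1+(A-1)^2/n))=\Omega(m)$ calls, also with randomization; see [9] and [10, Theorem 2.4 and Appendix A.4]. For the other term, as in [4], use the balls of radius $4^t/3$ centered at $(4^t,0,\dots,0)$. The oracle can answer "left" or "right" until the first coordinate of a query falls in the range of the true ball. A decision tree of depth $T$ then finds fewer than $2^T$ of these $\Omega(2^\lambda)$ balls.

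The next theorem goes beyond (8).

**Theorem 3.1** *There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$, $A\ge n$, $\lambda\ge2$ and $1\le\beta\le\log n$,*
$$N_{\rm det}\ge c\min\{\beta m,\ \lambda n^{c/\beta}\},\qquad N_{\rm rand}\ge c\min\big\{\beta m,\ \lambda\,2^{c\sqrt{(\log n)/\beta}}\big\}.$$

We record its consequences before giving the proof.

**Corollary 3.1** *Let $n\ge n_0$ and $A\ge n$.*

*(i) If $\lambda\le\log A$ or $\lambda\ge m\log m$, both complexities are $\Theta(m+\lambda)$.*

*(ii) Let $\alpha\ge2$ and $\beta\ge1$. If $N_{\rm det}\le\alpha\lambda+\beta m$ for all $\lambda$, then $\beta\log\alpha=\Omega(\log n)$. The same hypothesis on $N_{\rm rand}$ implies $\beta\log^2\alpha=\Omega(\log n)$.*

*(iii) If $A\le2^n$, then $\sup_\lambda N/(m+\lambda)=(\log n)^{1-o(1)}$ for both $N=N_{\rm det}$ and $N=N_{\rm rand}$.*

**Proof:** Part (i) combines (8) and Theorem 2.2.

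For (ii), put $\beta':=3\beta/c$. The conclusions are immediate if $\beta'>\log n$ or $\alpha\ge n$. Otherwise apply Theorem 3.1 with $\beta'$ and $\lambda=\beta m/\alpha$. The assumed bound is $2\beta m<c\beta'm$. Hence $cn^{c/\beta'}\le2\alpha$ in the deterministic case, and $c2^{c\sqrt{(\log n)/\beta'}}\le2\alpha$ in the randomized case.

For (iii), Theorem 2.2 bounds the ratio by $O(\log n)$. For the lower bound take $\lambda=m$ and $\beta=c^2\log n/(\log\log n)^2$, with $n$ large. ∎

The idea of the proof of Theorem 3.1 is as follows. While the algorithm bisects the scale, the oracle holds about $\log n$ other possible locations of $S$ in reserve. A query makes progress on essentially one of them. Eliminating the reserves is expensive. If the algorithm neglects one, the oracle can move there and undo the recent bisections.

### 3.1 A Family of Instances

By (8), and taking $c\le1/60$, we may assume that $\lambda\ge n^{-1/60}m$. Put
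$$J:=\Big\lfloor\frac{\log n}{60}\Big\rfloor,\quad s:=\Big\lfloor\frac{\log A}{60J}\Big\rfloor,\quad\kappa:=32^s,\quad\omega:=\kappa^{-2},\quad\eta:=\tfrac12\omega^{2J},$$
$$d_j:=2^j\lceil\sqrt n\rceil,\qquad V_j:=sd_j,\qquad\Lambda:=\lfloor\lambda/4\rfloor.$$
Throughout, $n$ is large. Then $s\ge1$, $nsJ=\Theta(m)$, $\eta\ge\frac12A^{-1/3}$, and
$$2^J\le n^{1/60},\qquad V_1\ge2s\sqrt n,\qquad V_J\le2sn^{31/60},\qquad\Lambda\ge sn^{59/60}. \tag{9}$$

**Configurations.** Write $x=(x_0,\dots,x_{n-1})$. A *cell* is a set $\{A^t(1,z):t\in I,\ z\in Q\}$. Here $I$ consists of consecutive integers, and $Q\subset[-1,1]^{n-1}$ is a product of closed, possibly degenerate, intervals.

A *configuration* has a base cell $C_0$ and *reserves* $C_1,\dots,C_J$, with data $(I_j,Q_j)$ and $I_0<I_1<\dots<I_J$. It also has disjoint blocks of coordinates $E_1,\dots,E_J$, with sizes $d_i$ and *depths* $D_i\in\{0,\dots,J\}$, and $J$ further coordinates called *selectors*. We write $\xi_j(x)$ for the $j$th selector coordinate of $x$. We require:

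- **(C1)** In each coordinate of $E_i$, the box $Q_j$ has half-width $\omega^{D_i+\max\{0,j-i\}}$.
- **(C2)** On $Q_j$, the $j$th selector is $1$ and the others are $0$. All selectors vanish on $Q_0$.
- **(C3)** A coordinate that has never been used has the interval $[-1,1]$ in every box.

Each reserve $C_j$ carries a list of $V_j$ *signs*, consisting of $s$ consecutive signs for each coordinate of $E_j$. A sign $\sigma\in\{\pm1\}$ replaces an interval with center $a$ and half-width $h$ by the interval with center $a+3\sigma h/4$ and half-width $h/4$. The *core* of $C_j$ is the smaller cell obtained by applying all its signs in order.

To *renew at order $j$*, do the following for $i=j,\dots,1$. Replace $C_i$ by a new reserve, with new signs, a copy of $Q_0$, and the top quarter of $I_0$. Then reduce $I_0$ to its bottom quarter. After this loop, shrink intervals about their centers to obtain (C1). Finally, take $J$ unused coordinates as the new selectors and fix them according to (C2).

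We start with $I_0=\{0,\dots,4^\Lambda-1\}$, $Q_0=[-1,1]^{n-1}$ and all depths $0$, and renew at order $J$. A *script* is a sequence of the following instructions, together with the signs of all reserves.

- **Step**, with direction Up or Down. Its *threshold* is $\tau:=A^t$, where $t$ is the least element of the second quarter of $I_0$. Reduce $I_0$ to its top quarter (Up) or bottom quarter (Down).
- **Drop($j$).** Renew at order $j$.
- **Jump($j$).** Replace $C_0$ by the core of $C_j$. For each $i\le j$, increase $D_i$ by $j-i+1$. If it now exceeds $J$, replace $E_i$ by $d_i$ unused coordinates and set $D_i=0$. Then renew at order $j$.

Since $4^{-s}\ge\omega$, shrinking always suffices to restore (C1). The lifetime of a reserve is contained in the lifetime of one reserve of each higher order.

Call a script *executable* if it runs out of neither indices nor coordinates. A Jump($j$) *cancels* all steps made during the lifetime of its reserve $C_j$.

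**Lemma 3.1** *Let $H$ be the number of renewals in a script. Let $W$ be the sum of $V_j$ over its instructions Jump($j$). Let $X$ be the largest number of uncancelled steps at any time. The script is executable if*
$$X+JH\le\Lambda,\qquad JH\le n/4,\qquad W\le nsJ/16. \tag{10}$$

**Proof:** A step quarters $I_0$ once, and a renewal quarters it at most $J$ times. A jump restores $|I_0|$ to at least its value just after the reserve was created. It also restores the number of uncancelled steps to its value at that time. By induction, $|I_0|\ge4^{\Lambda-X-JH}$ always.

The current blocks use at most $n/4$ coordinates, and all selectors together use $JH$. A Jump($j$) increases $\sum_id_iD_i$ by $\sum_{i\le j}(j-i+1)d_i\le4V_j/s$. Replacing $E_i$ decreases this sum by more than $Jd_i$. So the discarded blocks use at most $4W/(sJ)\le n/4$ coordinates. ∎

For an executable script, choose a point $x^*$ of the final base cell by a fixed rule, and put
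$$S:=B(x^*,r),\qquad r:=\frac{\eta x_0^*}{10J},\qquad R:=2\sqrt n\,x_0^*.$$
Then (2) holds, $R/r\le40J\sqrt nA^{1/3}\le A$, and $1\le R\le A^{4^\Lambda}\le2^{2^\lambda}$. So $S$ belongs to our class.

New reserves are subsets of the base cell, cores only shrink, and the base cell only shrinks except at a jump. Hence:

**(L)** After any step, $x^*$ lies in $C_0$, or in the core of a current reserve to which the script later jumps.

**Inequalities.** Consider a query $\hat x$ and a step with threshold $\tau$. We say that $\hat x$ *predicts* Up if $\hat x_0>\tau$, and Down otherwise. At a mispredicted Up step we use
$$g(x):=x_0-\tau.$$

At a mispredicted Down step, fix a set $\mathcal J\subset\{1,\dots,J\}$. We use
$$g(x):=f(x)+\eta(\tau-x_0),$$
where $f$ is defined as follows. If $\xi_j(\hat x)\le0$ for all $j\in\mathcal J$, put $f:=\sum_{j\in\mathcal J}\xi_j$.

Otherwise $\hat x$ *selects* the least $i\in\mathcal J$ that maximizes $\kappa^{-i}\xi_i(\hat x)$. Take a sign $\sigma$ of $C_i$. Suppose that it acts in coordinate $k$, on an interval with center $a_i$ and half-width $h_i$. For $j\in\mathcal J\setminus\{i\}$, let $a_j$ and $h_j$ be the center and half-width of $Q_j$ in that coordinate. Put
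$$\varphi(x):=x_k-\sum_{j\in\mathcal J}a_j\xi_j(x).$$
The query *predicts* the sign $+1$ if $\varphi(\hat x)>0$, and $-1$ otherwise. If $\sigma$ is mispredicted, put
$$f(x):=\sigma\varphi(x)-\frac{h_i}4\xi_i(x)+2\sum_{j\in\mathcal J\setminus\{i\}}h_j\xi_j(x).$$

**Lemma 3.2** *Each of these functions satisfies $g(\hat x)\le0$. It also satisfies $g>0$ on $S$, provided that, at a Down step, $\mathcal J$ includes every current reserve to which the script later jumps.*

**Proof:** For the first assertion, only the last case needs a computation. By (C1) and the choice of $i$,
$$h_j\xi_j(\hat x)\le\omega^{D_i}\kappa^{-|j-i|}\xi_i(\hat x)\qquad(j\in\mathcal J\setminus\{i\}).$$
Moreover $h_i\ge4^{1-s}\omega^{D_i}$ and $\kappa-1\ge4^{s+1}$. Therefore
$$2\sum_{j\in\mathcal J\setminus\{i\}}h_j\xi_j(\hat x)\le\frac{4\omega^{D_i}}{\kappa-1}\xi_i(\hat x)\le\frac{h_i}4\xi_i(\hat x).$$
Since $\sigma\varphi(\hat x)\le0$ and $\hat x_0>\tau$, we get $g(\hat x)<0$.

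For the second assertion we show that $g(x^*)\ge\eta x^*_0$, using (L). After an Up step, all cells have $x_0\ge A\tau$, which suffices.

After a Down step, the base cell has $f\ge-x_0$ and $\tau\ge Ax_0$. On it, $g\ge(\eta A-1-\eta)x_0\ge\eta x_0$. On the cores indexed by $\mathcal J$, it suffices to show that $f\ge2\eta x_0$. If nothing is selected, then $f=x_0$ there. Otherwise $f\ge h_ix_0/4$ on the core of $C_i$, and $f\ge h_jx_0$ on the other $C_j$. Both $h_i/4$ and $h_j$ are at least $\omega^{2J}=2\eta$.

In all cases $\|\nabla g\|\le5J$, so $g\ge\eta x_0^*/2>0$ on $S$. ∎

### 3.2 Proof of Theorem 3.1 for Deterministic Algorithms

Put
$$\Gamma:=\Big(1+\frac1{5\beta}\Big)^J,\qquad T:=\Big\lfloor\min\Big\{\frac{\beta nsJ}{32},\frac{\Lambda\Gamma}4\Big\}\Big\rfloor.$$
Then $2^{J/(5\beta)}\le\Gamma\le n^{1/60}$, and $T\ge V_J$ by (9). It suffices to reject $T$ queries, which we may assume to be distinct.

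The resisting oracle writes the script as the queries arrive. It keeps accounts with *tokens*, each of which is open until it is closed. For each query it does the following.

1. Append the step that the query mispredicts, and issue a token of order $0$. At a Down step use $\mathcal J=\{1,\dots,J\}$. If the query selects $i$, fix the first undetermined sign of $C_i$ against the prediction, and also issue a token of order $i$. Return the corresponding $g$.
2. If, for some $j$, at least $\beta V_j$ open tokens of order less than $j$ were issued in the lifetime of the current $C_j$, take the largest such $j$. Append Jump($j$) and close those tokens.
3. If all signs of a current reserve $C_i$ have been fixed, append Drop($i$).

Signs still undetermined when their reserve's lifetime ends, or when the script ends, are set to $+1$. By Lemma 3.2, all answers are valid for the final ball $S$, and the oracle can be completed arbitrarily elsewhere. It remains to verify (10). The estimates below hold for every initial part of the script, including the instruction about to be executed, so the construction never gets stuck.

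At most $2T$ tokens are issued, so $W\le2T/\beta\le nsJ/16$. There are at most $2T/V_1$ jumps and $T/V_1$ drops, so $H\le4T/V_1$. By (9), this gives $JH\le\min\{n/4,\ T/\Gamma\}$.

Fix a time, and let $X_i$ be the number of open tokens of order $i$. Then $X_0$ is the number of uncancelled steps. We claim that, for $1\le j\le J$,
$$\sum_{i<j}X_i\le2\beta F_j,\qquad\text{where } F_j:=V_j+\sum_{i\ge j}2^{j-i}X_i. \tag{11}$$

Each lifetime of order $j$ contains at most $\beta V_j+2\le2\beta V_j$ open tokens of order less than $j$. Consider a completed lifetime that still contains such a token. It was ended by an instruction of some order $i\ge j$. A jump would have closed the token, so the instruction was Drop($i$).

The dropped reserve $C_i$ received $V_i$ tokens of order $i$. They are all still open, because a jump closing one of them would also have closed our lower-order token. Distinct lifetimes of order $j$ end with distinct instructions. So there are at most $\sum_{i\ge j}X_i/V_i$ such completed lifetimes. Adding the current lifetime proves (11).

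Now define, for $0\le j\le J$,
$$\Phi_j:=V_j+\sum_{i\le j}X_i+\sum_{i>j}2^{j-i}X_i.$$
Then $\Phi_j=\sum_{i<j}X_i+F_j$ and $\Phi_{j-1}=\sum_{i<j}X_i+F_j/2$. By (11),
$$\Phi_j\ge\Big(1+\frac1{4\beta+1}\Big)\Phi_{j-1}.$$
Consequently
$$X_0\le\Phi_0\le\Phi_J/\Gamma\le(V_J+2T)/\Gamma\le3T/\Gamma.$$
Thus $X+JH\le4T/\Gamma\le\Lambda$, which completes (10). ∎

### 3.3 Proof of Theorem 3.1 for Randomized Algorithms

We now draw the script in advance. Put $q:=\lceil\sqrt{\beta J}\rceil$ and $\Gamma:=(1-1/q)^{-J}$. Then $2\le q\le\log n$ and $e^{J/q}\le\Gamma\le n^{1/60}$. Let $Z$ be the largest multiple of $qV_J$ not exceeding
$$\min\{q^2ns/64,\ \Lambda\Gamma/8\}.$$
By (9), $Z$ is at least half of this minimum. It therefore suffices to prove that $N_{\rm rand}\ge Z/24$.

**The script.** Take $Z$ steps. For each $j=1,\dots,J$, divide them into consecutive *periods of order $j$*, each of $qV_j$ steps. Flag each period with probability $1/q$. At its end, insert Jump($j$) if it is flagged and Drop($j$) otherwise. When several periods end together, lower orders come first. Directions and signs are uniform, and all choices are independent.

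One reserve $C_j$ is present throughout each period of order $j$, and we associate its signs with that period. The script jumps to this reserve exactly when the period is flagged.

We have $\mathbb EW=JZ/q^2$. The expected number of steps that are never cancelled is $Z/\Gamma$. By Markov's inequality, with probability at least $1/2$ both
$$W\le nsJ/16\qquad\text{and}\qquad X\le\Lambda/2+qV_J\le3\Lambda/4.$$
Here $qV_J$ accounts for the current period of order $J$. Also $H\le Z/V_1$, so $JH\le\min\{n/4,\Lambda/4\}$ by (9). Thus the script is executable with probability at least $1/2$.

**The oracle.** Given $\hat x$, the oracle scans the script from the beginning, comparing each direction with its prediction. At a mispredicted Up step it returns $g$. At a mispredicted Down step it sets $\mathcal J=\{1,\dots,J\}$ and proceeds as follows.

1. If $\hat x$ selects nothing, return $g$.
2. If $\hat x$ selects $i$, compare the signs of $C_i$ in order with their predictions. At the first mispredicted sign, return $g$.
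3. If all signs are predicted correctly, inspect the flag of the current period of order $i$. If it is unflagged, delete $i$ from $\mathcal J$ and go back to 1. If it is flagged, *skip* the period: execute the rest of it without comparisons, and resume the scan after its end.

If the scan reaches the end of the script, the oracle answers for $S$ by any fixed valid rule. By Lemma 3.2, an executable script defines in this way a valid oracle that depends only on $\hat x$. A query in $S$ must scan to the end.

**The information disclosed.** Suppose that an algorithm succeeds with probability at least $2/3$ within $T$ calls. Simulate it on the random script, disclosing variables as the scans use them. Call a period *finished* once some scan has passed its end. At that moment disclose all its variables, including those of its subperiods. Stop the simulation if a scan reaches the end of the script or meets an instruction that cannot be executed.

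Call a direction or sign *paid* if it is first disclosed by a comparison. All earlier answers, and the prediction being compared, depend only on previously disclosed variables and the algorithm's coins. So each paid variable is mispredicted with conditional probability $1/2$.

A call involves at most one mispredicted sign, and at most one mispredicted direction that does not lead to a skip. If a paid direction leads to a skip, the skipped period was unfinished and now becomes finished. This happens at most $H$ times in total. Hence
$$\mathbb E[\#\text{paid variables}]\le4T+2H. \tag{12}$$

A direction is disclosed unpaid only when an unfinished period is skipped. Consider a period of order $j$, and the event that its flag is inspected in rule 3 while it is unfinished. On that event, all its $V_j$ signs are paid. At the first such inspection the flag is still undisclosed, so a skip occurs with conditional probability $1/q$. The skip discloses at most $qV_j$ directions. Summing over periods gives
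$$\mathbb E[\#\text{unpaid disclosed directions}]\le\mathbb E[\#\text{paid signs}].$$
By (12), the expected number of disclosed directions is therefore at most $4T+2H$.

With probability at least $1/3$, the script is executable and the algorithm succeeds. In that event all $Z$ directions are disclosed. Thus $Z/3\le4T+2Z/V_1$, and $T\ge Z/24$ for large $n$. ∎

## 4 Discussion and Further Questions

### 4.1 On the Remaining Gap

For large $n$ and $n\le A\le2^n$, we have determined the best coefficient of $m$ that is compatible with a constant coefficient of $\lambda$. It is $\Theta(\log n)$, with or without randomization.

We have not determined the complexity up to a constant for every $\lambda$. For $\log A<\lambda<m\log m$, our bounds can differ by a factor of up to $O(\log n)$ in this range of $A$. It would be of interest to close this gap, and to decide whether the difference between $\log\alpha$ and $\log^2\alpha$ in Corollary 3.1 reflects a real advantage of randomization. The optimal coefficients for $A$ much smaller than $n$, or for $\log A$ superpolynomial in $n$, are also left open.

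### 4.2 On Other Models of Computation

Our bounds concern oracle calls. The Checkpoint Search uses centers of gravity only through (H1)–(H3), so its chains could instead be generated by an implementable method such as Vaidya's [12], with that method's iteration bound in (H3). The Hull Search uses exact volumes and centroids, and we make no claim about its arithmetic cost. The question in [4] about lower bounds for self-concordant barrier methods is not addressed here.

## References

[1] A. Basu and T. Oertel. Centerpoints: a link between optimization and convex geometry. *SIAM Journal on Optimization*, 27:866–889, 2017.

[2] Y. Carmon and O. Hinder. Making SGD parameter-free. In *Conference on Learning Theory*, 2022.

[3] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23:1001–1018, 1994.

[4] R. M. Freund and J. R. Vera. Equivalence of convex problem geometry and computational complexity in the separation oracle model. *Mathematics of Operations Research*, 34:869–879, 2009. Theorem numbers follow MIT Working Paper OR 383-09.

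[5] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10:1257–1261, 1960.

[6] H. Jiang, Y. T. Lee, Z. Song, and S. C.-W. Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. In *ACM Symposium on Theory of Computing*, pages 944–953, 2020.

[7] A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady*, 6:286–290, 1965.

[8] *Nearly tight bounds for deterministic dynamic dictionaries.* arXiv:2612.29784, 2026.

[9] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[10] M. Obozov and A. Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288, 2026.

[11] R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann, and J. Spencer. Coping with errors in binary search procedures. *Journal of Computer and System Sciences*, 20:396–404, 1980.

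[12] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73:291–341, 1996.
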